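# Spurious and shifted mobility edges in the population dynamics of Lévy matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove limits on how well the population dynamics algorithm of Metz, Neri and Bollé can locate the localization transition of Lévy matrices of index $\alpha$. We treat the parallel version of the algorithm, in its stationary state and at vanishing broadening, with population size $M$ and cutoff $\gamma$. For $\alpha\ne1$, and apart from a set of eigenvalues of bounded measure, the computed localized tail begins at order $(M^{1-1/\alpha}+\gamma^{1-\alpha/2}M^{1/2})^{1/(1+\alpha)}$ whenever this quantity is large. For $\alpha>1$ the algorithm therefore finds a transition that the infinite matrices do not have. For $\alpha<1$ it loses the true transition unless $M\gamma^{2-\alpha}$ stays bounded. For $\alpha<1$ and $\gamma=0$, a nondegenerate mobility edge is displaced by an explicit constant times $(\ln M+3\ln\ln M)^{-2}$, up to $O(\ln^{-3}M)$.

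## I. Introduction

Abou-Chacra, Anderson and Thouless [1] reduced localization on a tree to a self-consistent equation for the law of a Green function. Such equations are usually solved by population dynamics [2], which replaces the law by $M$ samples that are repeatedly redrawn.

Metz, Neri and Bollé [3] adapted this method to the Lévy matrices of Cizeau and Bouchaud [4]. They sample the entries above a cutoff $\gamma$ and replace the others by a mean-field term. From the inverse participation ratio (IPR) of the population they obtain a critical line in the $(\alpha,\lambda)$ plane, which continues beyond $\alpha=1$. They present the absence of finite-size effects as the advantage of the method over diagonalization.

The matrices are now much better understood. Tarquini, Biroli and Tarzia [5] derived an explicit equation for the mobility edge and predicted that it exists only for $\alpha<1$. After first results by Bordenave and Guionnet [6], Aggarwal, Lopatto and Yau [7] proved delocalization at all fixed nonzero energies for $1<\alpha<2$. For $\alpha<1$, Aggarwal, Bordenave and Lopatto [8] proved delocalization where an explicit function $\mu_\lambda$ exceeds $1$, and localization on the unbounded components of $\{\mu_\lambda<1\}$.

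Less is known about the algorithm. Olvera-Cravioto [9] proved that population dynamics is consistent under Lipschitz-type conditions, which do not cover zero broadening. For the Anderson model on a tree, the computed transition drifts logarithmically in $M$ [10–12]. This drift is attributed heuristically to the Brunet–Derrida slowing of travelling fronts [13], whose second-order form was predicted in [14]. The first order was proved for branching random walks with selection [15] and for the noisy KPP equation [16]. The second order appears in Maillard's limit theorem for branching Brownian motion with selection [17]. These theorems do not apply to the cavity equations, where the weights are heavy-tailed, correlated, and generated by the nonlinear dynamics itself.

Here we determine which phase the parallel version of the algorithm reports. Theorem 1 treats large eigenvalues, for $\alpha\neq1$ and all $M$ and $\gamma\le1$. It shows that the finite population and the cutoff each produce a critical line growing as a power of $M$. Theorem 2 treats $\alpha<1$ without cutoff and gives the remaining error to second order. Both theorems contain matching upper and lower bounds.

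Section II defines the algorithm and reduces its verdict to the sign of a Lyapunov exponent. Section III states the results, and Section IV concludes. Appendix A proves the reduction, Appendix B proves Theorem 1, and Appendices C and D prove Theorem 2.

## II. The general setting

### A. The algorithm and its IPR

Fix $\alpha\in(0,2)$, and put $a=\alpha/2$ and $\nu(dt)=at^{-1-a}dt$ on $(0,\infty)$. We use units in which the squared entries of a row converge to a Poisson process of intensity $\nu$. For a cutoff $\gamma\in[0,1]$, the mean number of strong entries and the total variance of the weak ones are

$$c_\gamma=\gamma^{-\alpha},\qquad \sigma^2=\int_0^{\gamma^2}t\,\nu(dt)=\frac{\alpha\gamma^{2-\alpha}}{2-\alpha}.$$

For $n\in\mathbb Z$ and $1\le i,j\le M$, take independent Poisson processes of intensity $M^{-1}1\{t>\gamma^2\}\nu(dt)$. We call their points *edges* from $j$ to $i$. Let $S^n_{ij}$ be $\sigma^2/M$ plus the sum of these points. With $z=\lambda-i\epsilon$, the update is

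$$\omega_{n,i}=\Big(z-\sum_jS^n_{ij}\,\omega_{n-1,j}\Big)^{-1}.\tag{1}$$

This is the sampling rule of [3], applied to all members at once instead of one at a time. The case $\gamma=0$ is the limit prescribed there. By symmetry we take $\lambda>0$.

The *stationary population* is obtained by starting (1) in the closed upper half-plane at a time tending to $-\infty$. Writing $\langle\cdot\rangle$ for the average over the $M$ members, the IPR of [3] becomes

$$P_M(\lambda)=\lim_{\epsilon\downarrow0}\frac{\epsilon\langle|\omega|^2\rangle}{\langle\operatorname{Im}\omega\rangle}.\tag{2}$$

We say that $\lambda$ is *reported localized* if $P_M(\lambda)>0$ almost surely, and *reported extended* if $P_M(\lambda)=0$ almost surely.

### B. Reduction to a Lyapunov exponent

A *real population* is a real solution of (1) at $\epsilon=0$ that is jointly stationary with the edges, and in which the edges of each step are independent of the past. It drives the linear recursion

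$$y_{n,i}=\omega_{n,i}^2\sum_jS^n_{ij}\,y_{n-1,j},\qquad y_{0,i}=1,\tag{3}$$

whose exponent is $\Lambda=\lim n^{-1}E\ln\max_iy_{n,i}$. Put $b=\lambda-\sigma^2\langle\omega\rangle$. Constants $c,C$ depend only on $\alpha$ and, in Theorem 2 and its proof, on a compact range of $\lambda$.

**Proposition 1.** *The stationary population exists and does not depend on the starting point. Almost every $\lambda>0$ is reported either localized or extended. For almost every $\lambda$ one can choose a real population with $E|\ln|\omega_{n,i}||<\infty$ so that the following hold.*

*(i) If $\Lambda<0$, then $\lambda$ is reported localized. If $\Lambda>0$, it is reported extended.*

*(ii) For all $\lambda\ge1$ outside a set of Lebesgue measure at most $C\sigma$,*

$$E\big[\,|b/\lambda|^{1/4}+|\lambda/b|^{1/4}\,;\ |b-\lambda|>\lambda/2\,\big]\le\lambda^{-1/4}.\tag{4}$$

To describe one step, give member $j$ the marks

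$$f_j=|\omega_j|^a,\qquad s_j=\operatorname{sgn}\omega_j,\qquad w_j=y_j/|\omega_j|,$$

and record an edge $t$ from $j$ as $(u,j)$, where $u=t|\omega_j|$. Given the past, the new members are independent. The edges of each form a Poisson process of intensity $M^{-1}f_j1\{u>\gamma^2|\omega_j|\}\nu(du)$. With primes denoting the new generation, $\omega'=1/x$ and $y'=\Delta/x^2$, where

$$x=b-\Sigma,\qquad\Sigma=\sum_{(u,j)}s_ju,\qquad\Delta=\sigma^2\langle y\rangle+\sum_{(u,j)}uw_j.\tag{5}$$

We often use the Mecke formula. To average a sum over edges, one integrates a single edge against its intensity and adds it to an independent copy of the process.

All our estimates of $\Lambda$ use a functional of generation $n$ whose $L^1$ distance from $\frac12\ln\max_iy_{n,i}$ is bounded in $n$. A uniform bound on its mean increment is then a bound on $\Lambda/2$. We write $\mathcal S$ for a positive stable variable with $Ee^{-k\mathcal S}=e^{-\Gamma(1-a)k^a}$.

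## III. Results

### A. Critical lines created by the algorithm

Define

$$\lambda_*=\big(M^{1-1/\alpha}+\sigma M^{1/2}\big)^{1/(1+\alpha)}.$$

**Theorem 1.** *Let $\alpha\in(0,2)$ with $\alpha\ne1$. There is $C=C(\alpha)$ such that, for all $M\ge1$, all $\gamma\in[0,1]$, and all $\lambda$ outside a set of Lebesgue measure at most $C\sigma$:*

*(a) if $C\le\lambda\le\lambda_*/C$, then $\lambda$ is reported extended;*

*(b) if $\lambda\ge C(1+\lambda_*)$, then $\lambda$ is reported localized.*

The theorem has three consequences.

1. For $1<\alpha<2$ the algorithm always reports a localized tail, although the infinite matrices have none [7]. Removing the cutoff does not help. At $\gamma=0$ the tail begins at order $M^{(\alpha-1)/(\alpha^2+\alpha)}$. This exponent never exceeds $3-2\sqrt2<0.18$, so the false line moves slowly with $M$.

2. At fixed $\gamma>0$, the tail begins at order $M^{1/(2+2\alpha)}$ as $M\to\infty$. For $\alpha<1$, enlarging the population thus drives the computed line to infinity and away from the true one.

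3. For $\alpha<1$, the onset of the localized tail stays bounded if and only if $M\sigma^2$ does. This requires $c_\gamma\ge cM^{\alpha/(2-\alpha)}$ strong entries per update.

The scale $\lambda_*$ comes from resonances. The density of states is of order $\rho=\lambda^{-1-\alpha}$, so the smallest $|x|$ in a generation is of order $1/(M\rho)$. That member is coupled to each new member with typical amplitude $M^{-1/\alpha}+\sigma M^{-1/2}$. The two quantities balance at $\lambda_*$. Such comparisons of coupling and level spacing are familiar from Rosenzweig–Porter ensembles [18].

The critical line of [3] was computed with $M=10^6$ and $\gamma=0.008$, so $M\gamma^{2-\alpha}\ge64$ for every $\alpha$. That computation used $\epsilon=10^{-4}$ and sequential updates, so Theorem 1 does not predict the plotted values.

### B. The shift of the true mobility edge

Now let $\alpha<1$ and $\gamma=0$. For $A_\pm\ge0$ put

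$$X=\lambda-A_+^{1/a}\mathcal S+A_-^{1/a}\mathcal S',\tag{6}$$

where $\mathcal S'$ is an independent copy of $\mathcal S$. By Lemma 2 below, the equations $A_\pm=E[|X|^{-a};\pm X>0]$ have a unique solution, which is smooth in $\lambda$. At this solution set $B_\pm=E[|X|^{-\alpha};\pm X>0]$.

With $p_\pm=(1-\alpha\pm\zeta)/2$ and Euler's beta function $\mathrm B$, define a matrix indexed by signs:

$$\mathsf T_{s,s}(\zeta)=aB_s\mathrm B(p_+,p_-),\qquad \mathsf T_{s,-s}(\zeta)=aB_s\mathrm B(\alpha,p_-)+aB_{-s}\mathrm B(\alpha,p_+).\tag{7}$$

Let $\mu(\zeta)$ be its Perron eigenvalue, and put

$$\mu_\lambda=\mu(0),\qquad D_\lambda=(\ln\mu)''(0)>0,\qquad L=\ln M+3\ln\ln M.$$

The matrix (7) is a form of the transfer operator of [5, 8]. The number $\mu_\lambda$ is the root defined by Eq. (1.1) of [8], so the exact equation for the mobility edge is $\mu_\lambda=1$.

**Theorem 2.** *Let $0<\alpha<1$ and $\gamma=0$, and let $\mathcal I\subset(0,\infty)$ be compact. There is $C_*$ such that, for all large $M$, almost every $\lambda\in\mathcal I$ is*

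$$\text{reported localized if }\ \ln\mu_\lambda\le\frac{\pi^2D_\lambda}{2(L+C_*)^2},\qquad\text{reported extended if }\ \ln\mu_\lambda\ge\frac{\pi^2D_\lambda}{2(L-C_*)^2}.$$

Let $\lambda_c>0$ be an endpoint of a component of $\{\mu_\lambda>1\}$. Since $\mu_\lambda$ is smooth, almost all of an adjacent interval of length $c/\ln^2M$ is reported localized, although it is delocalized by [8]. Without extrapolation, an accuracy $\delta$ therefore requires $M\ge\exp(c\delta^{-1/2})$.

Call the edge nondegenerate if $\partial_\lambda\mu_\lambda\ne0$ at $\lambda_c$. The computed edge is then displaced into the extended phase by

$$\frac{\pi^2D_{\lambda_c}}{2\,|\partial_\lambda\mu_{\lambda_c}|}\,\frac1{(\ln M+3\ln\ln M)^2}+O\Big(\frac1{\ln^3M}\Big).\tag{8}$$

## IV. Conclusion

The population size acts as a system size for the parallel algorithm. For $\alpha>1$ it creates a localized tail. For $\alpha<1$ the cutoff must shrink as a power of $M$ if the true transition is to be seen at all. Even at zero cutoff the error decreases only logarithmically, and (8) gives the form in which to extrapolate.

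We have not treated sequential updates, positive broadening, or $\alpha=1$. For $\alpha<1$ and $0<M\sigma^2\le C$, we have shown only that the onset of the localized tail stays bounded. Its precise position in that range remains open.

## Appendix A: The IPR and the Lyapunov exponent

We prove Proposition 1.

*Stationary population.* After one step of (1), all values satisfy $|\omega|\le1/\epsilon$. A step is Lipschitz in the maximum norm with constant $\|S^n\|/\epsilon^2$, and $E\ln^+\|S^n\|<\infty$. For large $\epsilon$, the backward iterates therefore converge almost surely, uniformly in the starting point. Vitali's theorem extends the convergence to all $\epsilon>0$.

The functions $\omega_{n,i}$, $\langle\omega\rangle$ and $1/(z-\sigma^2\langle\omega\rangle)$ have positive imaginary part and modulus at most $1/\epsilon$. Each is thus the Stieltjes transform of a measure of mass at most $1$. In particular, $Y^\epsilon_{n,i}=\operatorname{Im}\omega_{n,i}/\epsilon$ increases to a limit $Y_{n,i}\in(0,\infty]$ as $\epsilon\downarrow0$.

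*Dichotomy.* Taking imaginary parts in (1) gives

$$Y^\epsilon_{n+1,i}=|\omega_{n+1,i}|^2\Big(1+\sum_jS^{n+1}_{ij}Y^\epsilon_{n,j}\Big).\tag{A1}$$

Suppose that all $Y_{n,j}$ are finite. Then $\omega_{n,j}(\lambda-i\epsilon)=\omega^0_{n,j}+i\epsilon Y_{n,j}+o(\epsilon)$ with $\omega^0_{n,j}$ real. So all $Y_{n+1,i}$ are finite too, unless a limiting denominator vanishes. In that case the corresponding measure has an atom at $\lambda$, which has positive probability for only countably many $\lambda$.

For every other $\lambda$, ergodicity of the edges leaves two cases. In the first, all $Y_{n,j}$ are almost surely finite, and (2) converges to $\langle(\omega^0)^2\rangle/\langle Y\rangle>0$. In the second, every generation almost surely has an infinite $Y_{n,j}$. Since all $S^n_{ij}$ are positive, (A1) then shows that (2) converges to $0$.

*Real populations.* The boundary values $F$ of the Stieltjes transform of a measure of mass at most $1$ satisfy $\mathrm{Leb}\{|F|>t\}\le C/t$ [19]. Where $\lambda$ is reported localized, we take the boundary values $\omega^0$ as the real population.

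For the remaining $\lambda$, draw $\lambda$ from an exponential law and run (1) at $\epsilon=0$ from $\omega_0=0$. The bound just quoted makes the Cesàro averages of the shifted laws tight. A limit point is stationary and preserves the independence of new edges. It also satisfies the closed relation $\omega_{n,i}(\lambda-\sum_jS^n_{ij}\omega_{n-1,j})=1$. We disintegrate it in $\lambda$.

Bounds on open events pass to weak limits, so in both cases

$$\int P(|F|>t)\,d\lambda\le C/t\qquad\text{for }F=\omega_{n,i},\ \langle\omega\rangle,\ 1/b.\tag{A2}$$

Together with (1), this gives $E|\ln|\omega_{n,i}||<\infty$ for almost every $\lambda$.

*Proof of (i).* Let $H_n$ be the matrix in (3). By Kingman's theorem, the forward and backward products have almost sure growth rates with mean $\Lambda$. If $\lambda$ is reported localized, (A1) gives $Y_n\ge H_n\cdots H_1Y_0$. As $Y_n$ is finite and stationary, $\Lambda\le0$.

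Conversely, start (1) at time $-n$ from the real population. The result at time $0$ is a Stieltjes transform that is analytic at $\lambda$. Its imaginary part at $\lambda-i\epsilon$, divided by $\epsilon$, is at most minus its derivative at $\lambda$. Letting $n\to\infty$ and then $\epsilon\to0$ gives

$$Y_0\le\sum_{k\le0}H_0\cdots H_{k+1}(\omega_{k,i}^2)_i.$$

If $\Lambda<0$, this series converges with positive probability. By the dichotomy, $\lambda$ is reported localized.

*Proof of (ii).* Use the measure $d\lambda\,dP$ on $\lambda_0\le\lambda\le2\lambda_0$. By (A2), the event $|b-\lambda|>\lambda/2$ has measure at most $C\sigma^2/\lambda_0$. By (A2) again, the integrals of $|b|^{-1/4}$ and $|b/\lambda|^{1/4}$ over this event are at most $C(\sigma^2/\lambda_0)^{3/4}$ and $C\sigma^2/\lambda_0$.

Hence $\lambda^{1/4}$ times the left side of (4) has integral at most $C\sigma^{3/2}\lambda_0^{-1/4}$. Summing over $\lambda_0=1,2,4,\dots$ and applying Markov's inequality proves (ii). ∎

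## Appendix B: Resonances at large eigenvalues

### 1. The law of a new member

Condition on the present generation, assume $b\ne0$, and put $A=\langle f\rangle$. Call a new member *resonant* if $|x|<|b|/2$.

**Lemma 1.** *On the resonant range, $x$ has density at most $C\min(|b|^{-1},A|b|^{-1-a})$. In particular, $E|x|^{-p}\le C_p|b|^{-p}$ for $0<p<1$.*

*Proof.* The values $u$ have intensity $A_u\nu(du)$, where $A_u\le A$ is nondecreasing in $u$. Let $n(u)$ be the mean number of values above $u$, so that $n(u)\ge A_uu^{-a}$.

Let $U$ be the largest value and $Q=1+\sum u/U$. If there is no edge, set $U=0$ and $Q=1$. We have $P(n(U)>t)\le e^{-t}$. Given $U$, the other values are Poisson below $U$, so $E[e^{\theta Q}\mid U]\le e^{2\theta+C\theta n(U)}$ for $0<\theta\le1$. Hence all moments of $n(U)$ and $Q$ are bounded.

The Mecke formula applied to the largest edge reads

$$E[F(\Sigma,\Delta);U>0]=\frac1M\sum_jf_j\int_{\gamma^2|\omega_j|}^\infty\nu(du)\,E[F(\Sigma+s_ju,\Delta+uw_j);\,u>U].\tag{B1}$$

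On $u>U$ we have $|\Sigma+s_ju|\le Qu$. So the density of $\Sigma$ at $\xi\neq0$ is bounded both by $aE[n(U)Q]/|\xi|$ and by $aA\,E[Q^{1+a}]/|\xi|^{1+a}$. Resonance requires $|\Sigma|>|b|/2$. ∎

For the rest of this appendix, $\lambda$ is large and satisfies (4). Lemma 1, applied to the previous step, then gives

$$E(\lambda^aA)^{1/4}\le C.\tag{B2}$$

Put $r_j=y_j^{1/2}$, $\rho=\lambda^{-1-\alpha}$ and $\Theta=(\lambda_*/\lambda)^{1+\alpha}$. We measure $y$ by

$$R_1=\langle r^\alpha\rangle^{1/\alpha},\qquad R_2=\sigma\langle r^2\rangle^{1/2},\qquad R_3=\rho^{-1/2}\langle fw^{1/2}\rangle.$$

If the weak entries were restored as edges, the edge sum in $\Delta$ would have the law of $R_1^2\mathcal S$. Their contribution has mean $R_2^2$. By this coupling and Jensen's inequality,

$$R_2^2\le\Delta\le R_2^2+R_1^2\mathcal S,\qquad Ee^{-k\Delta}\le e^{-\Gamma(1-a)(kR_1^2)^a}.\tag{B3}$$

In the same way, $\sum u$ is dominated by $A^{1/a}\mathcal S$.

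### 2. Proof of Theorem 1(a)

Here $\Theta$ is large. Put $R=R_1+R_2$, and call a generation *regular* if

- $|b-\lambda|\le\lambda/2$ and $A\le1$;
- at least half of its members lie in $[1/(2\lambda),4/\lambda]$.

By (4) and (B2), the first condition fails with probability at most $C\lambda^{-c}$. When it holds, each member of the next generation leaves the stated interval with probability at most $C\lambda^{-a}$. So a generation is regular with probability at least $1-C\lambda^{-c}$.

Given a regular generation, the event $\{\sum u\le\lambda/8,\ \Delta\ge cR^2\}$ has probability at least $1/2$, by (B3). In (B1), restrict to this event and to members $j$ in the stated interval. For $t\le\lambda/8$, the condition $|x|<t$ selects an interval of $u$ of length $2t$ inside $[\lambda/4,2\lambda]$. Hence

$$P(|x|<t,\ \Delta\ge cR^2)\ge c\rho t.$$

Let $t_*$ be the smallest $|x|$ among the new members with $\Delta\ge cR^2$. Then $P(t_*>t)\le e^{-cM\rho t}$ for $t\le\lambda/8$, and

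$$R'\ge(M^{-1/\alpha}+\sigma M^{-1/2})\max_ir_i'\ge\frac{c\,\Theta}{M\rho\,t_*}\,R.$$

Let $\mathcal E$ be the event that the generation is regular and $t_*\le\lambda/8$. Since $M\rho\ge c\Theta$, we have $P(\mathcal E^c)\le C\lambda^{-c}$. Thus $E[\ln(R'/R);\mathcal E]\ge\frac12\ln\Theta-C$.

In all cases $\ln(R'/R)\ge\langle\ln(r'/R)\rangle$. By (4), (B2) and (B3), the negative part of the right side has $L^2$ norm at most $C\ln\lambda$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at least $-C$. Hence $\Lambda\ge\ln\Theta-C>0$. ∎

### 3. Proof of Theorem 1(b)

Here $\Theta\le\theta$, where $\theta$ is a small constant. Write $F\preceq G$ if $F\le\xi G$ for a random $\xi$ with $E\ln^+\xi\le C$. This relation is transitive and respects sums and products. A nonnegative variable is $\preceq$ its conditional mean. By (4) and (B2), $|b|^{-1}\preceq\lambda^{-1}$ and $A\preceq\lambda^{-a}$.

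Suppose that $\xi_1,\dots,\xi_M\ge0$ satisfy $P(\xi_i>t)\le K/t$ for all $t$, conditionally on the past. For $q>1$ we then have $P(\|\xi\|_q>t)\le\sum_iE\min(1,(\xi_i/t)^q)\le C_qMK/t$. Therefore

$$\|\xi\|_q\preceq MK.\tag{B4}$$

By Lemma 1 and (B4), the resonant part of $\omega'$ has $\ell^2$ norm $\preceq M\rho$.

*The case $\alpha<1$.* Split $r'^2=R_2^2/x^2+\xi^2$, where $\xi^2=\sum uw_j/x^2$. For all $\beta>0$,

$$\int\nu(dt)\min\big(1,\beta^2t/(1\pm t)^2\big)\le C\min(\beta,\beta^\alpha)\le C\beta.$$

Use subadditivity, the Mecke formula and the substitution $u=|x|t$. They give

$$E\min(1,\xi^2/k^2)\le Ck^{-1}\langle fw^{1/2}\rangle\,E|x|^{-a-1/2}.$$

Lemma 1 and (B4) yield $\|\xi\|_2\preceq M\rho R_3$. Also $\|\omega'\|_2\preceq M^{1/2}/\lambda+M\rho$. Thus

$$R_2'\preceq\theta(R_2+R_3)+R_2/\lambda.$$

Next, $R_3'=\rho^{-1/2}\langle|x|^{-a-1/2}\Delta^{1/2}\rangle$. Bound $\Delta^{1/2}$ by $R_2+\sum(uw_j)^{1/2}$, and use $\int\nu(du)\,u^{1/2}|x\pm u|^{-a-1/2}\le C|x|^{-\alpha}$. This gives

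$$R_3'\preceq R_2+\lambda^{-\alpha}R_3.$$

For large $\lambda$, the functional $V=R_2+\theta^{1/2}R_3$ therefore satisfies $V'\preceq\theta^{1/2}V$. So $\Lambda\le\ln\theta+C<0$.

*The case $\alpha>1$.* In (B1), use the new value $x$ as the integration variable. Resonance forces $u\ge u_0=|b|/(2Q)$. The event $r'>t$ forces either $\Delta^{1/2}>t|x|/2$ or $u>t^2x^2/(4w_j)$. Integrating $u^{-1-a}$ over $x$ in these two cases gives

$$P(\text{resonant},\ r'>t)\le\frac Kt,\qquad K=CA\,E\big[u_0^{-1-a}\Delta^{1/2}\big]+C\langle fw^{1/2}\rangle\,E\,u_0^{-1/2-a}.$$

Since $\alpha>1$, the variable $\mathcal S^{1/2}$ has a moment of order above $1$. Hölder's inequality and (B3) give $K\preceq\rho\bar R$, where $\bar R=R_1+R_2+R_3$. By (B4), the resonant part of $r'$ has $\ell^q$ norm $\preceq M\rho\bar R$ for each fixed $q>1$.

The other members satisfy $r'\le2(R_2+R_1\mathcal S^{1/2})/|b|$. Averages of $M$ independent stable variables satisfy $\langle\mathcal S^{1/2}\rangle\preceq1$, $\langle\mathcal S^a\rangle\preceq\ln2M$ and $\langle\mathcal S\rangle\preceq M^{1/a-1}$. With $g=\sigma M^{1/\alpha-1/2}$ we obtain

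$$\begin{aligned}
R_1'&\preceq\lambda^{-1}(R_1\ln2M+R_2)+M^{1-1/\alpha}\rho\bar R,\\
R_2'&\preceq\lambda^{-1}(gR_1+R_2)+\sigma M^{1/2}\rho\bar R,\\
R_3'&\preceq R_1+R_2+(M^{1-1/\alpha}\rho)^a\bar R.
\end{aligned}$$

In the last line we applied Hölder's inequality to the resonant part of $\sum|\omega'|^{a-1/2}r'$, using the $\ell^2$ norm of $\omega'$.

Since $\Theta\le1$, we have $\ln 2M\le C\ln\lambda$ and

$$g\le C(\sigma M^{1/2})^{2/\alpha-1}\le C\lambda^{(1+\alpha)(2/\alpha-1)}\le C\lambda^{2-c}.$$

Also $(1+g)M^{1-1/\alpha}\rho=\Theta$. Hence, for large $\lambda$, the functional

$$V=(1+g^{1/2})R_1+R_2+\theta^{1/2}R_3$$

satisfies $V'\preceq\theta^{1/2}V$. Again $\Lambda\le\ln\theta+C<0$. ∎

## Appendix C: The transfer kernel

From now on $\alpha<1$, $\gamma=0$, $\lambda\in\mathcal I$ and $\eta=(1-\alpha)/2$.

### 1. Concentration of the real population

Given a generation, $x$ has the law (6) with $A_\pm=\langle f\,1\{s=\pm\}\rangle$. Encode this pair as $\mathcal A=A_+e^{-i\pi a/2}+A_-e^{i\pi a/2}$, a point of a closed convex sector. The conditional mean of $\mathcal A'$ is $\varphi(\mathcal A)=E(iX)^{-a}$.

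**Lemma 2.** *The map $\varphi$ has a unique fixed point $\mathcal A_*$. It lies in the open sector and is smooth in $\lambda$. Every real population satisfies $E|\mathcal A-\mathcal A_*|^2\le C/M$.*

*Proof.* For $0<p<1$ and $\mathcal A\ne0$,

$$E(iX)^{-p}=\frac1{\Gamma(p)}\int_0^\infty k^{p-1}e^{-ik\lambda-\Gamma(1-a)k^a\mathcal A}\,dk.\tag{C1}$$

So $\varphi$ is holomorphic, and $\varphi'$ is a constant multiple of $E(iX)^{-\alpha}$. By Lemma 1, $\varphi$ is bounded and Lipschitz on the closed sector.

The $+$ coordinate of $\varphi$ is always positive, and the $-$ coordinate is positive when $A_+>0$. The third iterate of $\varphi$ therefore maps the sector into a compact subset of its interior. By the Schwarz–Pick lemma it is a strict contraction of the hyperbolic metric. This gives the fixed point, and also a $k$ such that $|\varphi^k(\mathcal A)-\mathcal A_*|\le\frac12|\mathcal A-\mathcal A_*|$ everywhere. Smoothness follows from the implicit function theorem.

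Finally, Lemma 1 gives $E|\mathcal A'-\varphi(\mathcal A)|^2\le C/M$. By stationarity, $\|\mathcal A-\mathcal A_*\|_{L^2}\le\frac12\|\mathcal A-\mathcal A_*\|_{L^2}+CM^{-1/2}$. ∎

Call a generation *good* if $|\mathcal A-\mathcal A_*|\le M^{-1/4}$, and *bad* otherwise. A generation is bad with probability at most $CM^{-1/2}$.

### 2. Mean evolution of the positions

Give member $j$ the *position* $v_j=\frac12\ln w_j$. An edge $(u,j)$ *proposes* the position $v_j+\frac12\ln(u/|x|)$ to the new member. By (5), $e^{2v'}$ is the sum of $e^{2v}$ over the proposals $v$.

The Mecke formula defines a translation-invariant kernel $K_{\mathcal A}$ on $\mathbb R\times\{\pm\}$ by

$$E\sum_i\sum_{\text{proposals }v}f_i'e^vG(v,s_i')=\sum_jf_je^{v_j}(K_{\mathcal A}G)(v_j,s_j).\tag{C2}$$

The substitution $u=|X|t$ shows that $K_{\mathcal A}G(v,s)$ equals

$$\sum_{e=\pm1}B_e(\mathcal A)\int\frac{t^{1/2}\,\nu(dt)}{|e-st|^{a+1/2}}\;G\Big(v+\tfrac12\ln\frac t{|e-st|},\ \operatorname{sgn}(e-st)\Big).\tag{C3}$$

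Write $K=K_{\mathcal A_*}$. By (C1), in a good generation $K_{\mathcal A}$ lies between the kernels $(1\pm CM^{-1/4})K$. The same substitution and Lemma 1 give, in every generation,

$$\int\nu(du)\,E\Big[|X-su|^{-ap}\Big(\frac u{|X-su|}\Big)^{\beta/2}\Big]\le C_{p,\beta}\qquad(p>0,\ \alpha<\beta<2-p\alpha).\tag{C4}$$

We use three properties of $K$, all read off from (C3).

- From either sign and in either direction, the jumps longer than $h\ge0$ have mass $\asymp e^{-(1-\alpha)h}$.
- The kernel acts on vector multiples of $e^{\zeta v}$ by the matrix (7).
- Since $\mathsf T(-\zeta)=\mathsf T(\zeta)^{\top}$, the kernel is symmetric and $\mu$ is even.

Let $h(\zeta)$ be an analytic choice of Perron vector near $\zeta=0$. Normalizing $K$ by $\mu(0)$ and $h(0)$ gives a Markov chain $(V_t,s_t)$. Since $\mu'(0)=0$, the process $V_t+h'_{s_t}(0)/h_{s_t}(0)$ is a martingale. Its conditional variances are bounded below, so its asymptotic variance $D_\lambda$ is positive. For large $\ell$ the number $\kappa_\ell=\mu(i\pi/\ell)$ is real, and

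$$\ln\kappa_\ell=\ln\mu_\lambda-\frac{\pi^2D_\lambda}{2\ell^2}+O(\ell^{-4}).\tag{C5}$$

### 3. Estimates in a strip

Let $I=[-\ell,0]$ and $d(v)=1+\operatorname{dist}(v,\partial I)$. Let $K_I$ be $K$ killed outside $I$.

**Lemma 3.** *There is a constant $\ell_0$ such that the following hold for large $\ell$ and $0\le t\le2\ell^3$.*

*(a) There is a continuous $g>0$ with $|\partial_vg|\le\eta g$ and $g(v,+)\asymp g(v,-)$. It satisfies $g\le C$ off $I$. On $I$ it satisfies $g\asymp d$ and $Kg\le\kappa_{\ell+2\ell_0}\,g$.*

*(b) $K_I^td\asymp\kappa_\ell^td$ on $I$.*

*(c) For $v,v'\in I$ and $\bar t=1+\min(t,\ell^2)$,*

$$K_I^t1_{[v',v'+1]}(v)\le C\kappa_\ell^t\,d(v)d(v')\,\bar t^{-3/2}e^{-c|v-v'|/\sqrt{\bar t}}.$$

*Proof.* For small $\xi>0$, consider

$$\psi(v,s)=\xi^{-1}\operatorname{Im}\big(h_s(i\xi)e^{i\xi(v-v_0)}\big)=h_s(0)\,\xi^{-1}\sin\xi(v-v_0)+O(1).$$

It satisfies $K\psi=\mu(i\xi)\psi$ and $|\partial_v\psi|\le C$.

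(a) Take $\xi=\pi/(\ell+2\ell_0)$ and $v_0=-\ell-\ell_0$. For large $\ell_0$ we have $\psi\ge c\ell_0$ and $\psi\asymp d$ on $I$. Set $g=\psi$ on $I$. At distance $o$ from $I$, let $g$ be its value at the nearest endpoint times $e^{-\eta o}$.

Outside $I$ we then have $g-\psi\le Co-c\ell_0(1-e^{-\eta o})$, with $c,C$ independent of $\ell_0$. By the two-sided bound on the jump tails, the integral of this over jumps leaving $I$ is negative once $\ell_0$ is large. So $Kg\le K\psi$ on $I$.

(b) By (C5), $\kappa_{\ell\pm2\ell_0}^t\asymp\kappa_\ell^t$. The upper bound thus follows from (a).

For the lower bound take $\xi=\pi/(\ell-2\ell_0)$ and $v_0=-\ell+\ell_0$. Then $\psi\le0$ outside $I$ up to distance $\ell/2$. The function $\underline g=\max(\psi,0)1_I$ therefore satisfies $K_I\underline g\ge\kappa_{\ell-2\ell_0}\underline g-e^{-c\ell}$. Iterating, and using the upper bound for the errors, gives

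$$K_I^t\underline g\ge c\kappa_\ell^t\underline g-Cte^{-c\ell}\kappa_\ell^td.$$

Also $\underline g\le Cd$ and $K_I\underline g\ge cd$. Within distance $2\ell_0$ of the boundary, the last inequality comes from one inward jump. Applying $K_I$ once more proves (b).

(c) By (b) it suffices to treat $t\le\ell^2$, where $\kappa_\ell^t\asymp\mu_\lambda^t$. Bounded $t$ is covered by the jump tails. Let $|\theta|\le c/\sqrt t$. Expanding $\mu$ at $0$ gives, for small real $\xi$ and $n\le t$,

$$|E_ve^{(\theta+i\xi)(V_n-v)}|\le Ce^{-c\xi^2n}.$$

Esseen's inequality bounds the mass of a unit interval by a constant times the integral of the modulus of the Fourier transform near $0$. So, for every unit interval $J$,

$$E_v[e^{\theta(V_t-v)};V_t\in J]\le Ct^{-1/2}.\tag{C6}$$

We also claim that

$$E_v[e^{\theta(V_t-v)};V_1,\dots,V_t\in I]\le Cd(v)t^{-1/2}.\tag{C7}$$

This is clear if $d(v)>\sqrt t$. Otherwise, stop the chain when it leaves the part of $I$ within $\sqrt t$ of the nearest endpoint. The overshoot on either side has a uniformly exponential tail. Optional stopping for the martingale shows that the chain exits inwards with probability at most $Cd(v)/\sqrt t$. Optional stopping for its square bounds the mean exit time by $Cd(v)\sqrt t$. So the probability of no exit by time $t$ is also at most $Cd(v)/\sqrt t$. On both events the exponential factor has bounded conditional mean. This proves (C7).

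Now cut the path into three nearly equal parts. Apply (C7) to the first part and (C6) to the second. For the third part we must sum, over unit cells, the supremum over starting points in the cell. By translation invariance, this sum is at most the integral over starting points, once $I$ and the target are enlarged by $1$. By symmetry of $K$ and (C7) with $-\theta$, that integral is at most $Cd(v')t^{-1/2}$. Choosing $\theta=\pm c/\sqrt t$ gives (c). ∎

## Appendix D: The logarithmic shift

### 1. The localized side of Theorem 2

We weight the members by a function modelled on the survival probability of a killed branching walk. A related weighting underlies Hallatschek's analysis of noisy fronts [20].

Take $\ell=L$ in Lemma 3(a), and put $q(v,s)=q_0e^vg(v,s)$ with a large constant $q_0$. Then $\partial_v\ln q\in[\frac12,\frac32]$. Define

$$Z(m)=\sum_jf_j\,q(v_j-m,s_j),\qquad\Phi=\int_{\mathbb R}\big(1-e^{-Z(m)}-1\{m<0\}\big)dm.$$

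The functional $\Phi$ is within a constant of the root of $Z(m)=1$, so it can be used to bound $\Lambda$.

Condition on a good generation. By independence, $Ee^{-Z'(m)}=(1-k_m/M)^M$, where $k_m=M\,E[1-e^{-f'q(v'-m,s')}]$. Since $qe^{-2v}$ decreases, $q$ is subadditive as a function of $e^{2v}$. So $k_m$ is at most the mean sum of $\min(1,f'q(v-m,s'))$ over all proposals $v$. Divided by $f_j$, the contribution of the proposals from $j$ is bounded as follows.

- If $v_j-m\in I$, it is at most $(1+CM^{-1/4})\kappa_{L+2\ell_0}\,q(v_j-m,s_j)$, by Lemma 3(a).
- If $v_j-m>0$, use $\min(1,k)\le k^p$ with $p<1$ close to $1$, and (C4) with $\beta=p(1\pm\eta)$. The contribution is at most $Cq^p$. This is at most $q/2$ for large $q_0$, because $q\ge cq_0$ there.
- If $v_j-m<-L$, it is at most $Cq\le Ce^{v_j-m}$, by (C4) with $p=1$.

Put $\kappa=\max(\frac12,(1+CM^{-1/4})\kappa_{L+2\ell_0})$. Then $k_m\le\kappa Z(m)+\beta(m)$, where $\beta\ge0$ comes from the third case and

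$$\int\beta(m)\,dm\le CMe^{-L}\le CL^{-3}.$$

The function $k\mapsto1-(1-k/M)_+^M$ is nondecreasing and $1$-Lipschitz. It is at most $1-e^{-k}+k^2e^{-k}/M$. Hence

$$E[1-e^{-Z'}]\le1-e^{-\kappa Z}+\beta+(\kappa Z)^2e^{-\kappa Z}/M.$$

By the hypothesis and (C5), $\ln\kappa\le-cC_*L^{-3}$ when $C_*$ and $M$ are large. Also $\kappa Z(m)\le Z(m+\frac23|\ln\kappa|)$. Integrating over $m$ gives

$$E[\Phi'-\Phi]\le\tfrac23\ln\kappa+CL^{-3}+C/M.$$

In a bad generation, (C4) still gives $EZ'\le CZ$. Jensen's inequality then bounds the mean increment by $C$. Bad generations therefore add at most $CM^{-1/2}$, and $\Lambda<0$ for large $C_*$. ∎

### 2. The extended side of Theorem 2

We follow the members whose ancestry stays in a strip of width close to $L$. This device is due to Berestycki, Berestycki and Schweinsberg [21]. Here we must also bound the loss that occurs when two lines of descent reach the same member.

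By Lemma 3(c), the part of $d$ within $\delta\ell$ of $-\ell$ contributes at most $C\delta^3\kappa_\ell^Td$ to $K_I^Td$ when $T\ge\ell^2$. By Lemma 3(b), we can fix $\delta>0$ so that

$$K_I^T\big(d\,1_{[-(1-\delta)\ell,0]}\big)\ge c\kappa_\ell^Td\qquad(\ell^2\le T\le2\ell^3).\tag{D1}$$

Let $\chi(v)=(2-v)e^v$ on $[-(1-\delta/2)L,0]$, with $\chi=0$ to the left and $\chi=2$ to the right. For generation $n$ put

$$W_n(m)=\sum_jf_j\chi(v_j-m),\qquad\Psi_n=\max\Big(\min_jv_j,\ \sup\{m:W_n(m)\ge1\}\Big).$$

The function $W_n$ is nonincreasing and left-continuous. In a good generation $W_n(\Psi_n)\ge1$.

We always have $\min v_j\le\Psi_n\le\max v_j+L$. The variables $|\omega_{n,i}|$ and $M^{1/a}S^n_{ij}$ have bounded moments of small positive and negative order. So $\max_i|\ln|\omega_{n,i}||$ and $\max_{ij}|\ln S^n_{ij}|$ have $L^2$ norm at most $CL$. By (3),

$$\|\Psi_n-\tfrac12\ln\max_iy_{n,i}\|_{L^2}\le CL,\qquad\|\Psi_{n+1}-\Psi_n\|_{L^2}\le CL.\tag{D2}$$

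Below, time $0$ denotes the start of an arbitrary block. The parameter $R\ge2$ is at most a fixed power of $L$.

**Lemma 4.** *There is $C_0$ with the following property. Suppose that generation $0$ is good and $W_0(m)\ge1$. Then, for some $t_0\in\{0,1\}$ determined by generation $0$, we have $W_{t_0}(m-C_0\ln R)\ge R$ with probability at least $1-C/R$.*

*Proof.* Let $k=2\ln2R$. For $v\le-k$ we have $\chi(v+k)\ge e^{k/2}\chi(v)$. So $t_0=0$ works if the members with $v_j\le m-k$ contribute at least $1/2$ to $W_0(m)$.

Otherwise the remaining members have $\sum f_j\ge1/4$. Choose $u_0\ge cR^{-1/a}$ so that each new member has on average $C'R/M$ edges from them with $u\in[u_0,1]$. With probability at least $C'R/(2eM)$, a new member has exactly one such edge and its other edges satisfy $\sum u\le C$. It then has $f'\ge c$ and $v'\ge m-C\ln R$.

The number of such members is binomial. For large $C'$, Chebyshev's inequality gives the claim with $t_0=1$. ∎

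**Lemma 5.** *Put $C_1=(5C_0+2)/\eta$ and $\ell=L-C_1\ln R$. Let $L^2\le T\le L^3$ and $R^{-1/2}\le\Omega\le\min(R^{C_0},\kappa_\ell^T)$. Suppose that $W_0(m)\ge R$. Then, except with probability $CR^{-\eta/2}$, either one of the generations $0,\dots,T$ is bad or*

$$W_T(m+k)\ge ce^{-k}\Omega R\qquad(0\le k\le\delta L/2).\tag{D3}$$

*Proof. Active members.* Translate so that $m=0$. Mark each edge independently with probability $\vartheta=\Omega^{1/T}/\kappa_\ell$. In the first step, use the probability $\vartheta R/W_0(0)$ instead.

At time $0$, the members with $\chi(v_j)>0$ are *active*, with $\hat v_j=\min(v_j,0)$. They are at distance at least $\delta L/3$ from $-\ell$. A later member is active if the previous generation is good and it receives a proposal in $I$ along a marked edge from an active member. Here proposals are computed from $\hat v_j$, and $\hat v_i$ is the largest such proposal in $I$. By induction $\hat v_i\le v_i$.

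Define

$$[G]_t=\sum_{i\text{ active}}f_ie^{\hat v_i}G(\hat v_i,s_i),$$

with an extra factor $R/W_0(0)$ at $t=0$. Then $cR\le[d]_0\le R$. Let $K_\pm=(1\pm CM^{-1/4})\vartheta K_I$, and let $E_t$ denote expectation given the history up to time $t$. By (C2), $E_t[G]_{t+1}\le[K_+G]_t$ for $G\ge0$.

*Fluctuations.* Put $p=1+\eta$ and $H(v)=e^{\eta v/2}$. Suppose that deterministic functions $G_t\ge0$ satisfy

$$(e^vG_t)^p\le Cb_t^p\,e^vH\quad\text{on }I.\tag{D4}$$

This holds in particular if $G_t\le Cb_td$. For $n\le T$ let $\mathcal M=\sum_{t=1}^n([G_t]_t-E_{t-1}[G_t]_t)$.

Martingale differences satisfy $E|\sum\xi_k|^p\le2\sum E|\xi_k|^p$ for $1\le p\le2$ [22]. Apply this member by member, and then use (C4) with $\beta=1+\eta/2$. We obtain $E|\mathcal M|^p\le C\sum_tb_t^pE[H]_{t-1}$. By Lemma 3(c), $\sum_{t\le T}\kappa_\ell^{-t}K_I^tH\le Cd$. Therefore

$$E|\mathcal M|^p\le CR\max_t\big(b_t^p\,\Omega^{t/T}\big).\tag{D5}$$

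*Members near the rear of the strip.* Put $\tau=a\eta$ and $N_n=[e^{-\tau(v+\ell)}]_n$. Take $G_t=K_+^{n-t}e^{-\tau(v+\ell)}$, so that $N_n\le[G_0]_0+\mathcal M$.

By Lemma 3(c), $G_t\le CR^{C_0}L^{-3}d$ where $v+\ell\ge\delta L/3$. Elsewhere $G_t\le CR^{C_0}d$, and there $e^{\eta v/2}$ is exponentially small in $L$. So (D4) holds with $b_t=R^{C_0}L^{-3}$, and (D5) gives

$$\|N_n\|_{L^p}\le CR^{2C_0+1}L^{-3}.\tag{D6}$$

*Discarded proposals.* We claim that, for a good generation and $0\le G\le d$,

$$E_t[G]_{t+1}\ge[K_-G]_t-C(e^\ell/M)^\eta N_t^p.\tag{D7}$$

A proposal in $I$ from a marked edge $(u,j)$ is discarded only if $\Xi\ge u^{1/2}e^{\hat v_j}$. Here $\Xi$ is the maximum of the same expression over the new member's other marked edges from active members. Bound the indicator of this event by $(\Xi u^{-1/2}e^{-\hat v_j})^{2\tau}$, and bound $d(v)$ by $Ce^{\tau(v+\ell)}$. By the Mecke formula, the loss is at most

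$$Ce^{2\tau\ell}N_t\,\max_{\pm}E\Big[\Xi^{2\tau}\int\frac{u^{(1-\tau)/2}\,\nu(du)}{|X\pm u|^{a+(1+\tau)/2}}\Big]\le Ce^{2\tau\ell}N_t\,E\big[\Xi^{2\tau}|X|^{-\alpha-\tau}\big].$$

Since $\alpha\le1-\tau$ and $\hat v_j+\ell\ge0$, counting edges gives $P(e^\ell\Xi>k)\le k^{-\alpha}e^\ell N_t/M$. Now $2\tau=\alpha\eta$ and $\eta+\alpha+\tau<1$. Hölder's inequality and Lemma 1 therefore give (D7).

*Growth.* Take $G_t=K_-^{T-t}(d\,1_{[-(1-\delta)\ell,0]})$, so that $G_t\le C\Omega^{1-t/T}d$. By (D1) and (D7), if all generations are good,

$$[G_T]_T\ge c\Omega R+\mathcal M-CR^{C_0}(e^\ell/M)^\eta\sum_{t<T}N_t^p.$$

We have $e^\ell/M\le L^3R^{-C_1}$. By (D6) and the choice of $C_1$, the last term has mean at most $C$. By (D5), $E|\mathcal M|^p\le CR\max(\Omega^p,\Omega)$.

Since $\Omega\ge R^{-1/2}$, Markov's inequality shows that both errors are below $c\Omega R/3$, except with probability $CR^{-\eta/2}$. Finally, $\chi(v-k)\ge e^{-k}e^vG_T(v)$ for $0\le k\le\delta L/2$. This proves (D3). ∎

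We can now finish the proof. By the hypothesis of the theorem and (C5),

$$L^3\ln\kappa_\ell\ge\pi^2D_\lambda(C_*-C_1\ln R)-o(1).$$

Let $T=\lfloor\delta_0L^3\rfloor$, where $\delta_0\le1$ is fixed with $\delta_0\pi^2D_\lambda C_1\le\frac12$ on $\mathcal I$. For $C_*\ge1$, the choice $\Omega=R^{-1/2}$ is then allowed in Lemma 5, with either $T$ or $T-1$ steps. The block contains a bad generation with probability at most $CL^3M^{-1/2}$.

Apply Lemma 4 at $m=\Psi_0$, and then Lemma 5 with $k=0$. For a large constant $R_0$ this gives

$$P(\Psi_T-\Psi_0<-C_0\ln R)\le CR^{-\eta/2}\qquad(R_0\le R\le L^{20/\eta}).\tag{D8}$$

If $C_*$ is large in terms of $R_0$, we may also take $R=R_0$, $\Omega=R_0^{C_0}$ and $k=1+C_0\ln R_0$. This gives

$$P(\Psi_T-\Psi_0<1)\le CR_0^{-\eta/2}.\tag{D9}$$

Losses beyond the range of (D8) have probability at most $CL^{-10}$. By (D2) and Cauchy–Schwarz, they contribute at most $CL^4L^{-5}$ to the mean. Integrating (D8) and (D9), we find

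$$E(\Psi_T-\Psi_0)\ge1-CR_0^{-\eta/2}\ln R_0-C/L\ge\tfrac12$$

for large $R_0$ and $M$. This holds for every block, so $\Lambda\ge1/T>0$. Proposition 1 completes the proof of Theorem 2. ∎
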